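# Tight Bounds for Source Finding and Causal Mean Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Many questions about a causal system can be settled with far fewer interventions than are needed to learn its graph. Using Meek separators, Shiragur, Zhang and Uhler find a source of any vertex set with $O(\log n\log\omega)$ expected interventions, where $n$ is the number of variables and $\omega$ is the clique number. They deduce a bound of $O(k\log n\log\omega)$ for causal mean matching with $k$ targets. We determine how far these bounds can be improved.

For source finding, the product of logarithms is nearly unavoidable. The optimal expected cost is $\Theta(\log n\cdot\lambda/\log\lambda)$, where $\lambda=\log(4+\omega/\log n)$, and so reaches $\Theta(\log^2 n/\log\log n)$. For causal mean matching under mean faithfulness, the optimal cost is $\Theta(k\log(2n/k))$. For Gaussian distributions the dependence on $n$ disappears: $2k-1$ interventions suffice deterministically, and randomization cannot improve this bound.

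## 1 Introduction

Causal relations among variables are commonly modeled by a *directed acyclic graph* (DAG). In general, observations determine only its *Markov equivalence class* [VP90, AMP97], and the remaining directions must be learned by intervening. Since experiments are costly, *targeted causal discovery* seeks just the information that a given task requires [ZSU21, CS23].

Shiragur, Zhang and Uhler [SZU23] introduced a general tool for such tasks. A *½-Meek separator* is a set of interventions after which every component of unoriented edges contains at most half of the vertices. They find one with $O(\log\omega)$ expected interventions. Recursing through $\log n$ levels then puts a factor $\log n\log\omega$ into their applications. We ask whether this factor belongs to the method or to the problems, for the following two tasks.

**Source Finding.** Given a set $U$ of variables, find a member of $U$ that has no ancestor in $U$. For instance, among the genes that behave abnormally in a disease, one may want a gene that is not downstream of any other. Algorithm 3 of [SZU23] finds one with $O(\log n\log\omega)$ expected interventions.

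**Causal Mean Matching.** Given a desired mean $\mu^*$, find the shift intervention that produces it [ZSU21]. If the solution has $k$ targets, repeated source finding identifies it with $O(k\log n\log\omega)$ expected interventions [SZU23].

**Contributions.** To our knowledge, these are the best published guarantees for the two problems. We prove lower bounds and give algorithms that attain them.

- Source finding can require $\Omega(\log^2 n/\log\log n)$ interventions, even for randomized algorithms with a small constant probability of success. We determine the optimal order for every $n$ and $\omega$. For $\omega\ge\log^2 n$, the bound of [SZU23] can be improved by a factor $\Theta(\log\log\omega)$ and no more.
- Mean matching admits a larger improvement. Its optimal cost is $\Theta(k\log(2n/k))$ under mean faithfulness, and $2k-1$ for Gaussian distributions.

**Organization.** Section 2 fixes the model and Section 3 states the results. Sections 4 and 5 give the lower bound and the algorithm for source finding. Section 6 treats mean matching, and Section 7 discusses limitations. The appendices contain the remaining proofs.

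## 2 Preliminaries and Related Work

### 2.1 Basic Graph Definitions

Let $G=(V,E)$ be a DAG on $n$ vertices. We write $\mathrm{Pa}(v)$, $\mathrm{Anc}(v)$, $\mathrm{Des}(v)$ and $\mathrm{Nb}(v)$ for the parents, ancestors, descendants and neighbors of $v$. Square brackets, as in $\mathrm{Des}[v]$, include $v$ itself, and $\mathrm{Des}[S]=\bigcup_{v\in S}\mathrm{Des}[v]$. Connectivity and cliques refer to the skeleton, and $\omega$ is the largest size of a clique.

Following [ZSU21] and [SZU23, Section 6], a *source of $U$* is a vertex $s\in U$ with $\mathrm{Anc}(s)\cap U=\varnothing$. Logarithms have base 2, and $h_r=\sum_{j=1}^r 1/j$, with $h_0=0$.

### 2.2 Graphical Concepts in Causal Models

Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [VP90]. A DAG is *moral* if every parent set is a clique. Moral DAGs have chordal skeletons, and two moral DAGs with the same skeleton are Markov equivalent.

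The *essential graph* represents the equivalence class of $G$. Its chain components induce connected moral DAGs in $G$, and they can be listed so that all arcs between them point forward [AMP97].

We use two facts, proved in Appendix A. The first is standard; see [CS23] for related structure.

**Lemma 1 (Descendants).** *In a moral DAG, every vertex outside $\mathrm{Des}[v]$ with a neighbor in $\mathrm{Des}[v]$ is a parent of $v$. Hence a connected set that meets $\mathrm{Des}[v]$ and avoids $\mathrm{Pa}(v)$ lies in $\mathrm{Des}[v]$.*

Thus $\mathrm{Des}[v]$ is the component of $v$ after $\mathrm{Pa}(v)$ is deleted. In particular, a connected moral DAG has a unique parentless vertex, its *root*, which is an ancestor of all the others.

The second fact is a thresholded form of the clique separator theorem of [GRE84].

**Lemma 2 (Clique separators).** *Let $H$ be a connected chordal graph, $W\subseteq V(H)$ and $\theta\ge0$. In polynomial time one can find either*

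1. *a maximal clique $K$ such that every component of $H-K$ has at most $\theta$ vertices of $W$, or*
2. *two disjoint connected sets with no edge between them, each having more than $\theta$ vertices of $W$.*

For $\theta=|W|/2$, only the first outcome is possible.

### 2.3 Interventions and Shifts

As in [SZU23], there are no latent variables and no sampling error. An algorithm knows the essential graph and the observational distribution $P$, which has a positive density and factorizes according to $G$. Intervening on $v$ reveals $\mathrm{Pa}(v)$, and hence all orientations implied by the Meek rules. The *cost* is the number of vertices intervened on. The DAG is fixed before the algorithm makes its random choices.

The distribution under a hard or shift intervention is determined by $P$ and the parent sets of its targets. In each of our lower bounds, all DAGs share one $P$. The bounds therefore hold even if the algorithm sees exact distributions and may run free joint experiments on the vertices it has paid for.

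A *shift* $a\in\mathbb R^V$ replaces each factor $P(x_v\mid x_{\mathrm{Pa}(v)})$ by $P(x_v-a_v\mid x_{\mathrm{Pa}(v)})$. We assume that all resulting means exist. Exactly one shift $a^*$ produces the mean $\mu^*$ [ZSU21, Lemma 1]. Its support $I^*$ is the set of *targets*. The algorithm must output $a^*$, and it is not told $k=|I^*|$.

Suppose $J\subseteq I^*$ contains every target that is an ancestor of a member of $J$. *Mean faithfulness* requires that, for each such $J$, applying only the shifts on $J$ leaves exactly the vertices of $\mathrm{Des}[I^*\setminus J]$ with the wrong mean. This is Assumption 1 of [ZSU21], imposed at each step of their search. The same setting is adopted in [SZU23].

## 3 Results

Throughout, let
$$\lambda=\log\Big(4+\frac{\omega}{\log n}\Big).$$

**Source Finding.** Our main result is the following lower bound.

**Theorem 1 (Lower bound).** *Fix $p\in(0,1]$. For all sufficiently large $n$ and all $2\le\omega\le n$, there are a Markov equivalence class on $n$ vertices with clique number at most $\omega$ and a set $U$ with the following property. Every algorithm that outputs a source of $U$ with probability at least $p$ on each DAG in the class has expected cost $\Omega(\log n\cdot\lambda/\log\lambda)$ on one of them. The constant depends only on $p$.*

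The familiar argument on a path gives only $\Omega(\log n)$. The bound $\omega-1$ in [ZSU21, Lemma 5] uses an adaptive adversary, so it does not apply to randomized algorithms on a fixed DAG.

**Theorem 2 (Upper bound).** *Given the essential graph and a nonempty set $U$, Algorithm 1 always returns a source of $U$. It runs in expected polynomial time and has expected cost $O(\log n\cdot\lambda/\log\lambda)$.*

Where [SZU23] gives $O(\log n\log\omega)$, the optimal costs are therefore as follows.

| Clique number | Optimal expected cost |
|---|---|
| $2\le\omega=O(\log n)$ | $\Theta(\log n)$ |
| $\omega\ge\log^2 n$ | $\Theta(\log n\log\omega/\log\log\omega)$ |
| $\omega=n^{\Omega(1)}$ | $\Theta(\log^2 n/\log\log n)$ |

The definition of a source matters here. The source-finding lemma of [SZU23] is worded in terms of the induced subgraph $G[U]$, while its Section 6 specifies the stronger ancestral guarantee that we study. If one asks only for a vertex with no *parent* in $U$, then $O(\log n)$ interventions suffice by Lemma 9(a).

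One level of our construction also shows that the separator subroutine of [SZU23] is optimal.

**Proposition 1 (Meek separator).** *For every $w\ge1$ there is a class with $n=3w$ and $\omega=w+1$ in which any algorithm whose interventions always form a ½-Meek separator has expected cost at least $h_w/3$ on some DAG.*

**Causal Mean Matching.** Mean faithfulness makes the sets passed to source finding closed under descendants. This avoids the obstruction in Theorem 1.

**Theorem 3 (General distributions).** *Under mean faithfulness, there is an always correct algorithm for mean matching with expected cost $O(k\log(2n/k))$. For all $1\le k\le n/2$, every always correct algorithm has expected cost at least*
$$k\,(h_{\lfloor n/k\rfloor}-1)=\Omega(k\log(2n/k))$$
*on some faithful and mean faithful instance with $k$ targets.*

The hard distribution is a product of mixtures of two Gaussians. A single Gaussian behaves very differently.

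**Theorem 4 (Gaussian distributions).** *If $P$ is Gaussian, a deterministic polynomial-time algorithm solves mean matching at cost at most $2k-1$ for $k\ge1$, without assuming mean faithfulness. For all $k\ge2$ and $\xi>0$, every algorithm that is always correct on Gaussian instances has expected cost at least $2k-1-\xi$ on some such instance with $k$ targets.*

The deterministic lower bound discussed in [ZSU21, SZU23] is linear in $n$, but it accounts only for graphical information. Theorem 4 escapes it by using the numerical values of $P$ and $\mu^*$.

## 4 Lower Bound for Source Finding

We arrange cliques in a tree and let $U$ be its leaves. At each level, a leaf from any of $m$ subtrees might precede the last vertex of a clique of size $w$. To exclude this, an algorithm must inspect about $m$ subtrees or find that last vertex, which costs about $\log w$. Taking $m\approx\log w$ leaves room for about $\log n/\log\log w$ levels, and we show that their costs add.

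### 4.1 Existence of a Hard Equivalence Class

The first ingredient extends the folklore harmonic bound for finding a maximum to many lists at once.

**Lemma 3 (Last elements).** *Order some disjoint sets of size $w$ uniformly and independently. Suppose that querying an element returns its predecessors in its own set. If an adaptive algorithm makes $q$ queries, and queries the last elements of $Z$ of the sets, then $\mathbb E[Z]\le\mathbb E[q]/h_w$. The same holds for first elements.*

Take the complete $m$-ary tree with levels $0,\dots,d$, where $m\ge2$. Give each internal node $t$ a *bag* $B_t$ of $w$ vertices, and give each leaf a single vertex. Join two vertices whenever their nodes lie on a common root-to-leaf path. Let $U$ be the set of leaf vertices. The graph has at most $(w+1)m^d$ vertices and clique number $dw+1$. Our class consists of its moral orientations.

**Lemma 4 (Costs add across levels).** *Suppose $m-1\ge h_w$. An algorithm that finds a source of $U$ with probability at least $p$ throughout this class has expected cost at least $(p\,d\,h_w-1)/2$ on some member.*

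*Proof.* Order each bag uniformly and independently, and let $z_t$ be the last vertex of $B_t$. List all vertices level by level, respecting these orders, and orient the edges forward. Call this DAG $G^\circ$. Each parent set lies along one root-to-leaf path, so $G^\circ$ is moral.

For each $i\in\{0,\dots,d-1\}$ define a DAG $G^i$ as follows. For every node $t$ at level $i$, choose a uniformly random leaf $u_t$ below $t$, and move $u_t$ to the position just before $z_t$. We call $u_t$ *planted*.

The vertex $u_t$ loses some parents. The vertex $z_t$, and the vertices in bags strictly between $t$ and $u_t$, gain $u_t$ as a parent. No other parent set changes. Each parent set still lies along one root-to-leaf path, so $G^i$ is in the class. Every other leaf $u$ below $t$ now satisfies $u_t\to z_t\to u$. Thus only planted leaves can be sources of $U$ in $G^i$.

Run the algorithm with the same random choices on $G^\circ$ and on each $G^i$. Let $q$ be its cost on $G^\circ$, and let $Z$ count the vertices $z_t$ on which that run intervenes. The runs on $G^\circ$ and $G^i$ agree until an intervention reaches a vertex whose parent set changed. So the run on $G^i$ can succeed only if the run on $G^\circ$ does one of the following:

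- **(a)** It intervenes on $z_t$ for some node $t$ at level $i$.
- **(b)** It intervenes on, or outputs, a vertex at a level $j>i$ whose node lies on the path from some level-$i$ node $t$ to $u_t$.

The probabilities of (a), summed over $i$, total at most $\mathbb E[Z]$. In $G^\circ$, a parent set reveals only the predecessors of a vertex within its own bag. Lemma 3 therefore gives $\mathbb E[Z]\le\mathbb E[q]/h_w$.

The run on $G^\circ$ is independent of the planted leaves. A fixed vertex at level $j$ causes (b) for level $i<j$ with probability $m^{-(j-i)}$. These probabilities sum over $i$ to at most $1/(m-1)$, and the run involves at most $q+1$ vertices. Adding up the success probabilities on $G^0,\dots,G^{d-1}$ yields
$$pd\le\frac{\mathbb E[q]}{h_w}+\frac{\mathbb E[q]+1}{m-1}\le\frac{2\,\mathbb E[q]+1}{h_w}.$$
Some choice of the bag orders attains the resulting bound on $\mathbb E[q]$. ∎

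### 4.2 Choice of Parameters

*Proof of Theorem 1.* If $\omega\ge\log n$, set
$$w=\big\lfloor\sqrt{\omega/\log n}\big\rfloor,\qquad m=\lceil h_w\rceil+1,\qquad d=\Big\lfloor\frac{\log n}{3\log m}\Big\rfloor.$$
For large $n$ the graph has at most $2n^{5/6}\le n$ vertices, and we pad it with isolated vertices outside $U$. Its clique number is at most $\omega/3+1\le\omega$. Since $h_w=\Theta(\lambda)$ and $d=\Theta(\log n/\log\lambda)$, Lemma 4 gives the claim.

If $\omega<\log n$, then $\lambda=\Theta(1)$ and the standard path argument suffices. A path has $n$ moral orientations, each with a different source of $U=V$. An intervention has at most three outcomes. If the expected cost is at most $T$ on every orientation, then stopping after $2T/p$ interventions leaves success probability at least $p/2$. Hence $3^{2T/p}\ge pn/2$, and $T=\Omega(\log n)$. ∎

## 5 Algorithm for Source Finding

Let $H$ be the first chain component that meets $U$. Any directed path from $U$ to $H$ lies inside $H$, so we may replace $G$ by $H$ and $U$ by $U\cap H$. The algorithm takes $\omega$ to be the clique number of the chordal graph $H$. This is harmless, because $\lambda/\log\lambda$ is monotone in $\omega$ up to a constant factor.

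The lower bound suggests searching a clique only when doing so shrinks the problem by a large factor. We show that in all other situations, one or two interventions make progress.

### 5.1 Random Pivots and Pruning

Fix a nonempty clique $K$. For $u\notin K$, let $\partial u$ be the set of vertices of $K$ adjacent to the component of $H-K$ containing $u$. For $u\in K$, let $\partial u=\{u\}$.

**Lemma 5 (Descendants through a clique).** *Let $v\in K$. Apart from the vertices of at most one component of $H-K$, every $u$ with $\partial u\cap\mathrm{Des}[v]\ne\varnothing$ lies in $\mathrm{Des}[v]$.*

**Lemma 6 (Random pivot).** *Given the skeleton of a connected moral DAG and a nonempty vertex set $W$, one can sample a vertex $v$ in polynomial time such that $|W\cap\mathrm{Des}[v]|\ge|W|/4$ with probability at least $1/4$.*

A *candidate set* is a nonempty $W\subseteq U$ none of whose members has an ancestor in $U\setminus W$. Every source of a candidate set is a source of $U$.

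Call a vertex $v$ *high* if $W\subseteq\mathrm{Des}[v]$, and *low* otherwise. By Lemma 1, intervening on $v$ tells us which holds. For a vertex set $A$, write $W_A=\{u\in W:A\subseteq\mathrm{Nb}(u)\}$.

**Lemma 7 (Pruning).** *If $W$ is a candidate set, then so is each of the following sets, provided it is nonempty:*

1. *$W\setminus\mathrm{Des}[v]$, for any $v$;*
2. *$W_A$, for any set $A$ of high vertices outside $W$;*
3. *$W\cap C$, for any component $C$ of $H-K$ whose neighbors in $K$ all lie outside $\mathrm{Des}[W]$.*

### 5.2 The Algorithm

A *witness* for an ordered pair $(u,u')\in W^2$ is a vertex of $\partial u$ that belongs to $W$ or is not adjacent to $u'$. Informally, a low witness lets us discard $u$, and a high witness lets us discard $u'$.

The algorithm also maintains a set $Q$ of known common parents of $W$. Let $\varepsilon=1/(26\sqrt\lambda)$.

**Algorithm 1 (Source finding).** Start with $W=U$ and $Q=\varnothing$. While $N=|W|>1$, apply Lemma 2 with $\theta=\varepsilon N$ and perform one round of the appropriate type. When $|W|=1$, return its element.

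- **Type I: the lemma returns two sets $C,C'$.**
  1. Apply Lemma 6 independently to $(H[C],W\cap C)$ and $(H[C'],W\cap C')$.
  2. Intervene on both pivots. Choose a low one, $v$, and set $W\gets W\setminus\mathrm{Des}[v]$.
- **Type II: it returns a clique $K$, and at least $6\varepsilon N^2$ pairs have a witness.**
  1. Fix one witness for each such pair. Intervene on the witness $v$ of a uniformly random such pair.
  2. If $v$ is low, set $W\gets W\setminus\mathrm{Des}[v]$. If $v$ is high and in $W$, return $v$.
  3. If $v$ is high and outside $W$, let $A=K\cap\mathrm{Anc}[v]$. Set $W\gets W_A$ if this is nonempty. Otherwise set $W\gets W\cap C$ for a component $C$ of $H-K$ that meets $W$.
- **Type III: it returns a clique $K$, and fewer pairs have a witness.**
  1. Find $S\subseteq K\setminus W$ and $W_0\subseteq W\setminus K$ such that $|W_0|>(1-12\varepsilon)N$ and $\partial u=\mathrm{Nb}(u)\cap K=S$ for all $u\in W_0$.
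  2. While $S\not\subseteq Q$, intervene on a uniformly random $v\in S\setminus Q$. If $v$ is low, set $W\gets W\setminus\mathrm{Des}[v]$ and end the round. Otherwise let $A=S\cap\mathrm{Anc}[v]$, and set $W\gets W_A$ and $Q\gets Q\cup A$.
  3. Once $S\subseteq Q$, set $W\gets W\cap C$ for a component $C$ of $H-K$ that meets $W_0$.

**Lemma 8 (Progress).** *Every step is well defined, $W$ remains a candidate set, and each vertex of $Q$ is a parent of each vertex of $W$. With probability at least $1/16$, a round of Type I or II returns a source or leaves $|W|\le(1-\varepsilon/4)N$. A round of Type III always leaves $|W|\le13\varepsilon N$.*

*Proof of Theorem 2.* Correctness follows from Lemma 8, and each round takes polynomial time.

Rounds of Types I and II cost at most two interventions each. Their expected number is $O(\varepsilon^{-1}\log n)=O(\sqrt\lambda\log n)$.

A round of Type III divides $|W|$ by at least $2\sqrt\lambda$, so there are at most $D=\log n/\log(2\sqrt\lambda)$ such rounds. Consider an intervention in one of them, and let $r=|S\setminus Q|$. The rank of $v$ in the true order of $S\setminus Q$ is uniform on $\{1,\dots,r\}$. Either $v$ is low and ends the round, or $Q$ grows by exactly this rank. Put $\gamma=\lceil4+\omega/\log n\rceil$ and distinguish two cases.

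- *Interventions with $r\le\gamma$.* Repeatedly replacing $r$ by a uniform element of $\{0,\dots,r-1\}$ reaches zero in $h_r$ expected steps. These interventions therefore number at most $Dh_\gamma$ in expectation.
- *Interventions with $r>\gamma$.* Each has rank above $\gamma/2$ with conditional probability at least $1/2$. Since $Q$ lies in a parent set, $|Q|\le\omega$. So at most $D+2\omega/\gamma$ interventions have such a rank, and the expected number in this case is at most $2D+4\omega/\gamma\le2D+4\log n$.

The total is $O(\sqrt\lambda\log n+D\lambda)=O(\log n\cdot\lambda/\log\lambda)$. ∎

## 6 Algorithms for Causal Mean Matching

Both algorithms maintain an ordered partition of $V$ into connected *blocks*. Each block lies in a chain component, and all arcs between blocks point forward. Initially the blocks are the chain components.

After intervening on $v$ in a block $H$, we may *split at $v$*. This replaces $H$ by the components of $H\setminus\mathrm{Des}[v]$, then $\{v\}$, then the components of $H\cap\mathrm{Des}(v)$. Directed paths between vertices of $H$ stay in $H$, so Lemma 1 lets us compute the split.

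### 6.1 General Distributions

Part (b) of the next lemma is the Meek separator procedure of [SZU23], restated for blocks.

**Lemma 9 (Roots and halving).** *Let $H$ be a block of size $s$. With $O(\log 2s)$ expected interventions one can (a) find the root of $G[C]$ for a given connected $C\subseteq H$, and (b) if $s\ge2$, split $H$ into blocks of size at most $s/2$.*

*Proof of the upper bound in Theorem 3.* Let $J$ be the set of targets found so far, and let $U$ be the set of vertices with the wrong mean under their shifts. We can compute $U$ from $P$ and the parent sets of $J$. By mean faithfulness, $U=\mathrm{Des}[I^*\setminus J]$.

While $U\ne\varnothing$, take the first block $H$ meeting $U$. Find the root $v$ of a component of $G[U\cap H]$, and intervene on $v$. This vertex has no parent in $U$. As $U$ is closed under descendants, $v$ has no ancestor in $U$ either. So $v$ is a new target, its ancestors already have their final shifts, and $a_v^*$ equals its current mean discrepancy. Add $v$ to $J$, and halve $H$ if $|H|\ge2$.

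There are $k$ steps. Let $s_1,\dots,s_k$ be the sizes of the blocks they treat. Because of the halving, the treated blocks with sizes in $(2^j,2^{j+1}]$ are pairwise disjoint for each $j\ge0$. Hence at most $2n/2^j$ steps have $s_i>2^j$, and
$$\sum_{i=1}^k\lceil\log s_i\rceil\le\sum_{j\ge0}\min\{k,\,2n/2^j\}=O(k\log(2n/k)).$$
Lemma 9 now gives the expected cost. ∎

### 6.2 Gaussian Distributions

In a linear model, a shift changes the means only of its targets and their descendants. Multiplying this change by the precision matrix gives a vector supported on the targets and their parents. Schkoda and Janzing [SJ26], building on [LCS+24], intersect the two supports to shortlist root causes. We use the intersection to choose interventions: each of its vertices is a target or separates two targets.

*Proof of the upper bound in Theorem 4.* Center $P$ and write $X=\Lambda X+\zeta$. Here $\Lambda_{uv}\neq0$ only if $v\to u$, and the noise $\zeta$ has diagonal covariance $\Psi$. Then $a^*=(I-\Lambda)\mu^*$.

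For a block $H$, let $\Pi$ be the union of the earlier blocks and let $L=I-\Lambda_{HH}$. Since $\zeta_H$ is independent of $X_\Pi$, we have $\Gamma:=\mathrm{Cov}(X_H\mid X_\Pi)=L^{-1}\Psi_{HH}L^{-\top}$ and
$$\delta:=\mu_H^*-\mathbb E[X_H\mid X_\Pi=\mu^*_\Pi]=L^{-1}a_H^*,\qquad \eta:=\Gamma^{-1}\delta=L^\top\Psi_{HH}^{-1}a_H^*.\tag{1}$$
Both vectors can be computed from $P$, $\mu^*$ and the partition. The block contains a target exactly when $\delta\ne0$. For a singleton block, $\delta$ is its shift.

While some block $H$ with $|H|\ge2$ has $\delta\ne0$, choose $v\in H$ with $\delta_v\eta_v>0$. Such a vertex exists because $\delta^\top\eta=\delta^\top\Gamma^{-1}\delta>0$. Intervene on $v$ and split at $v$.

At most $k$ of these interventions hit targets. Suppose $v$ is not a target. By (1), $\delta_v\ne0$ implies that $v$ descends from a target in $H$, and $\eta_v\ne0$ implies that $v$ is a parent of a target in $H$. The split separates these two targets, so it increases the number of blocks containing targets. This can happen at most $k-1$ times. ∎

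The lower bounds in Theorems 3 and 4 are proved in Appendix C.

## 7 Discussion

The factor $\log n\log\omega$ in [SZU23] plays different roles in the two problems. For source finding with large cliques, it is necessary up to a factor $\log\log\omega$. For mean matching, the clique number does not appear in the optimal bound, and for Gaussians neither does $n$.

**Limitations and Future Work.** We count intervened vertices and assume exact distributions. Our lower bounds do not cover large joint experiments at unit cost. The Gaussian algorithm tests whether quantities vanish, so a finite-sample version would need signal strength assumptions.

Two specific questions remain open. First, we do not know whether the upper bound in Theorem 3 holds without mean faithfulness. Second, the hard Gaussian in Theorem 4 factorizes according to its DAG but is not faithful to it. The algorithm is given the essential graph and true parent sets, so the extra independences hide nothing from it. Still, we have not shown that $2k-1$ is optimal when $P$ is required to be faithful. Theorems 1 and 3 have no such caveat, since Theorem 1 allows any $P$ for its class.

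## A Proofs for the Preliminaries

### A.1 Proof for Lemma 1

Let $x\notin\mathrm{Des}[v]$ be adjacent to $y\in\mathrm{Des}[v]$. Then $x\to y$. If $y\ne v$, fix a directed path from $v$ to $y$, and let $y'$ precede $y$ on it. Both $x$ and $y'$ are parents of $y$, so they are adjacent. Repeating the argument along the path gives $x\to v$.

For the second statement, a connected set that meets both $\mathrm{Des}[v]$ and its complement contains such a vertex $x$. ∎

### A.2 Proof for Lemma 2

Take a clique tree of $H$. This is a tree on the maximal cliques in which the cliques containing any given vertex form a subtree. It can be computed in polynomial time [BP93].

Suppose that for every maximal clique $K$, some component $C_K$ of $H-K$ has more than $\theta$ vertices of $W$. The cliques meeting $C_K$ form a subtree that avoids $K$. Let $K$ point along the tree edge toward that subtree.

The tree has more nodes than edges, so two adjacent cliques $K,K'$ point at each other. The subtrees of $C_K$ and $C_{K'}$ lie on opposite sides of the edge $KK'$. No maximal clique meets both sets, so they are disjoint and no edge joins them. ∎

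## B Remaining Proofs for Source Finding

### B.1 Proof for Lemma 3

We may assume that no query is repeated. The *tail* of a set consists of its elements that follow all its queried elements. Given the history, each tail is known and its internal order is uniform. Let $\Phi=\sum_i h_{r_i}$, where $r_i$ is the size of the $i$th tail.

A query outside the tails leaves $\Phi$ unchanged. A query in a tail of size $r$ makes its size uniform on $\{0,\dots,r-1\}$. Since $\frac1r\sum_{j<r}h_j=h_r-1$, such a query lowers $\Phi$ by exactly 1 in expectation. The expected total decrease is therefore at most $\mathbb E[q]$.

Each set whose last element is queried contributes $h_w$ to the decrease, which proves the claim. Reversing the orders handles first elements. ∎

### B.2 Proof for Proposition 1

Use the random DAG $G^\circ$ with $d=1$ and $m=2w$, and let $z$ be the last vertex of its only bag. Planting a leaf $u$ changes only the parent sets of $z$ and $u$. So the edge $zu$ stays unoriented unless one of its endpoints is intervened on.

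A ½-Meek separator must therefore contain $z$ or more than $w/2$ leaves. Lemma 3 and Markov's inequality give
$$1\le\mathbb E[q]/h_w+2\,\mathbb E[q]/w\le3\,\mathbb E[q]/h_w.\qquad∎$$

### B.3 Proof for Lemma 5

The claim is immediate for $u\in K$. The clique $\mathrm{Pa}(v)$ meets at most one component of $H-K$. Let $u$ lie in any other component $C$, and let $x\in\partial u\cap\mathrm{Des}[v]$. Then $C\cup\{x\}$ is connected, meets $\mathrm{Des}[v]$ and avoids $\mathrm{Pa}(v)$. Apply Lemma 1. ∎

### B.4 Proof for Lemma 6

Take $K$ from Lemma 2 with $\theta=|W|/2$, and fix $r(u)\in\partial u$ for each $u\in W$. Output $v=r(u)$ for a uniformly random $u\in W$.

For the analysis, sort $W$ by the position of $r(\cdot)$ in the true order of $K$, breaking ties arbitrarily. With probability at least $1/4$, $u$ is among the first $\lceil|W|/4\rceil$ elements. In that case at least $3|W|/4$ elements $u'$ have $r(u')\in\mathrm{Des}[v]$. By Lemma 5, all but at most $|W|/2$ of them lie in $\mathrm{Des}[v]$. ∎

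### B.5 Proof for Lemma 7

It suffices to show that if $u\in W$ is an ancestor of a retained vertex $u'$, then $u$ is retained.

1. If $u\in\mathrm{Des}[v]$, then $u'\in\mathrm{Des}[v]$, a contradiction.
2. Each $a\in A$ is a proper ancestor of $u$, so $a\notin\mathrm{Des}[u]$. It is adjacent to $u'\in\mathrm{Des}[u]$, so it is a parent of $u$ by Lemma 1.
3. If $u\notin C$, a directed path from $u$ to $u'$ enters $C$ from a vertex of $K\cap\mathrm{Des}[W]$, a contradiction. ∎

### B.6 Proof for Lemma 8

*Type I.* Let $v\in C$ and $v'\in C'$ be the pivots. If $v$ is high, then $C'$ meets $\mathrm{Des}[v]$ and avoids $\mathrm{Pa}(v)$, so $v'\in\mathrm{Des}(v)$ by Lemma 1. By symmetry and acyclicity, the pivots cannot both be high.

With probability at least $1/16$, both $\mathrm{Des}[v]$ and $\mathrm{Des}[v']$ contain at least $\varepsilon N/4$ vertices of $W$. The update is valid by Lemma 7(1).

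*Type II.* Sort the witnessed pairs by the position of their fixed witnesses in $K$. With probability at least $1/3$, the sampled pair is in the middle third. Then at least $2\varepsilon N^2$ pairs have their witness in $\mathrm{Des}[v]$, and at least $2\varepsilon N^2$ have it in $\mathrm{Anc}[v]$. We use this event only to measure progress.

- Suppose $v$ is low. Lemma 7(1) applies. Pairs of the first kind have at least $2\varepsilon N$ distinct first coordinates. By Lemma 5, all but at most $\varepsilon N$ of these are removed.
- Suppose $v$ is high and in $W$. Then it is a source of $W$, and hence of $U$.
- Suppose $v$ is high and outside $W$. Then $A$ consists of high vertices outside $W$. Pairs of the second kind have at least $2\varepsilon N$ distinct second coordinates, each nonadjacent to some vertex of $A$. So $|W_A|\le(1-2\varepsilon)N$, and Lemma 7(2) applies if $W_A\neq\varnothing$.

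It remains to treat $W_A=\varnothing$ in the last case. If some $u\in W$ had $\mathrm{Des}[u]\cap K\ne\varnothing$, Lemma 1 would give $A\subseteq\mathrm{Pa}(u)$ and hence $u\in W_A$. So $K\cap\mathrm{Des}[W]=\varnothing$. Lemma 7(3) applies and leaves at most $\varepsilon N$ candidates.

*Type III.* Fewer than $6\varepsilon N^2$ pairs have witnesses, so some $u\in W$ occurs in fewer than $12\varepsilon N$ of them. Let $W_0$ consist of the $u'\in W$ for which neither $(u,u')$ nor $(u',u)$ has a witness. Then $|W_0|>(1-12\varepsilon)N>0$.

For $u'\in W_0$, both $\partial u$ and $\partial u'$ avoid $W$, so $u,u'\notin K$. Moreover,
$$\partial u\subseteq\mathrm{Nb}(u')\cap K\subseteq\partial u'\subseteq\mathrm{Nb}(u)\cap K\subseteq\partial u.$$
Thus $S=\partial u$ has the required properties.

A high pivot gives a valid update by Lemma 7(2). It keeps all of $W_0$, and it adds to $Q$ only parents of every remaining candidate.

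A low pivot gives a valid update by Lemma 7(1). By Lemma 5, it removes all of $W_0$ except possibly the part in one component. At most $13\varepsilon N$ candidates remain.

Finally, if $S\subseteq Q$, then $S\cap\mathrm{Des}[W]=\varnothing$. The neighbors of the chosen component in $K$ are exactly $S$. So Lemma 7(3) applies and leaves at most $\varepsilon N$ candidates. ∎

## C Remaining Proofs for Causal Mean Matching

### C.1 Proof for Lemma 9

(a) Apply Lemma 6 to $G[C]$ with $W=C$, and intervene on the pivot $v$. If $v$ has no parent in $C$, it is the root. Otherwise delete $v$ and its descendants in $G[C]$, and repeat. The remainder contains the root and is closed under ancestors in $G[C]$, so it is connected. Each step stops or removes a quarter of $C$ with probability at least $1/4$.

(b) Apply Lemma 2 with $W=H$ and $\theta=s/2$ to obtain $K$. The vertices $v\in K$ with $|H\cap\mathrm{Des}[v]|>s/2$ form an initial segment of $K$, and one intervention tests membership in it.

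Use binary search with uniformly random pivots to find the last vertex $z$ of this segment and the first vertex $x$ after it, whichever exist. On either side, the $j$th vertex from the boundary becomes a pivot with probability $1/j$. The expected cost is thus at most $2h_s$.

Split at $z$ and at $x$. Each resulting block lies in $H\setminus\mathrm{Des}[z]$, lies in $H\cap\mathrm{Des}[x]$, is a singleton, or is connected and disjoint from $K$. In every case its size is at most $s/2$. ∎

### C.2 Lower Bound for General Distributions (Theorem 3)

Take $k$ disjoint cliques of size $w=\lfloor n/k\rfloor$, each ordered uniformly at random. The remaining vertices are isolated and already have their desired means. Give the cliques independent copies of
$$\tfrac34\,\mathcal N(0,I_w)+\tfrac14\,\mathcal N(40\cdot\mathbf 1,I_w).$$
Conditional on any coordinates, both mixture weights remain positive, so any two other coordinates have positive covariance. The distribution is therefore faithful to every ordering.

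Let $Y$ have the one-dimensional marginal law, which has mean 10. Given that one coordinate equals $y$, the second mixture component has probability $\pi(y)=1/(1+3e^{800-40y})$. Shifting only the root of a clique by $b$ gives the root mean $10+b$. It gives every other vertex of the clique mean $40\,\mathbb E[\pi(Y+b)]$.

The difference $f(b)=40\,\mathbb E[\pi(Y+b)]-10-b$ is continuous, and $f(30)<0$. Since $\Pr(Y\ge-2)>0.97$ and $\pi(22)>0.99$, we also have $f(24)>0$. Choose $b\in(24,30)$ with $f(b)=0$, and let $\mu^*=10+b$ on all clique vertices.

Whatever the orderings, the targets are exactly the $k$ roots. Mean faithfulness holds because every vertex of an unshifted clique has the wrong mean.

A correct algorithm identifies all roots, so with at most $k$ further interventions it intervenes on all of them. Lemma 3 gives $\mathbb E[q]+k\ge k\,h_w$. ∎

### C.3 Lower Bound for Gaussian Distributions (Theorem 4)

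*The graph.* Fix $M\ge3$ and take the complete $M$-ary tree with leaves at depth $k-1$. Give each internal node $\tau$ a group of vertices $\tau_1,\dots,\tau_M$, with indices modulo $M$. Give each leaf a group of one vertex. Make every group a clique, and completely join the groups of adjacent nodes.

*The distribution.* Let $u_\tau$ be the all-ones vector on the group of $\tau$, normalized to unit length. Set
$$\rho=\sqrt{1-\frac1{2M}},\qquad g_i=\frac{\mathbf 1-e_i/2}{\rho\sqrt M}\in\mathbb R^M,\qquad\text{so that}\quad\|g_i\|^2=\frac{M-3/4}{M-1/2}<1.$$
The top group is standard Gaussian. If $\sigma$ is the $i$th child of $\tau$, let
$$X_\sigma=u_\sigma g_i^\top X_\tau+\zeta_\sigma,\qquad\zeta_\sigma\sim\mathcal N\big(0,\;I-\|g_i\|^2u_\sigma u_\sigma^\top\big),$$
with independent noises. Every group is then standard Gaussian, and
$$\mathbb E[X_\tau\mid X_\sigma]=g_iu_\sigma^\top X_\sigma,\qquad\mathrm{Cov}(X_\tau\mid X_\sigma)=I-g_ig_i^\top.$$
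This $P$ factorizes according to a moral orientation of the graph, and hence according to all of them.

For $\tau$ at depth $j$, put $\mu_\tau^*=\rho^ju_\tau$. Using $g_i^\top u_\tau=\rho$ for internal $\tau$, we get
$$\mu_\sigma^*-\mathbb E[X_\sigma\mid X_\tau=\mu_\tau^*]=0,\qquad\mu_\tau^*-\mathbb E[X_\tau\mid X_\sigma=\mu_\sigma^*]=\frac{\rho^j}{2\sqrt M}\,e_i.\tag{2}$$

*The hidden DAG.* Choose a uniformly random leaf $\ell$, and direct all edges between groups away from $\ell$. Call an internal node $\tau$ a *path node* if $\ell$ lies below it. If its $i$th child leads to $\ell$, order its group as $\tau_{i+1},\tau_{i+2},\dots,\tau_{i-1},\tau_i$. Order every other group by index. This DAG is moral.

Apply (1) with the groups as blocks. By (2), groups off the path contain no targets. In the group of a path node, $\delta$ is supported on the last vertex $\tau_i$, so $\tau_i$ is its only target. The vertex $\ell$ is also a target. There are thus exactly $k$ targets.

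*Necessary interventions.* Consider the pair $\{\tau_{i-1},\tau_i\}$ at every path node, together with $\{\ell,\tau_{i+1}\}$ at the deepest one. These $k$ pairs are disjoint. Reversing the arc within one pair preserves acyclicity and morality, and changes only the parent sets of that pair. Each such reversal creates a new target:

- Reversing $\ell\to\tau_{i+1}$ makes $\tau_{i+1}$ the root, and its desired mean is nonzero.
- Reversing $\tau_{i-1}\to\tau_i$ makes $\tau_{i-1}$ last in its group. Its regression coefficient on $\tau_i$ is nonzero, because $(I-g_ig_i^\top)^{-1}$ has no zero entry. By (1) and (2), its shift is nonzero.

An always correct algorithm must therefore intervene in each of the $k$ pairs.

*Additional interventions.* Let $V_\tau$ be the union of the groups in the subtree of $\tau$. Condition on the algorithm's random choices and on the path node $\tau$ at a given depth. The index $i$ of the next child $\sigma$ toward $\ell$ is still uniform.

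Parent sets outside $V_\tau$ do not depend on where $\ell$ lies below $\tau$. Hence the first intervention in $V_\tau$, which must occur, does not depend on $i$. With probability at least $1-3/M$, it avoids $V_\sigma\cup\{\tau_{i-1},\tau_i,\tau_{i+1}\}$.

An intervention with this property belongs to none of the $k$ pairs. It lies in $V_\tau\setminus V_\sigma$, so different depths yield different vertices. Summing over the $k-1$ path nodes gives
$$\mathbb E[q]\ge k+(k-1)(1-3/M).$$
Taking $M\ge3(k-1)/\xi$ completes the proof. ∎
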